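# Global and Superlinear Convergence of a Fractional Trust Region Method under Bounds on the Inverse Quasi-Newton Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional trust region method of Zhu, Ni, Zhang, and Yang for linear equality constraints is analyzed without any upper bound on its damped BFGS matrices $B_k$. We assume that the horizontal vectors are bounded and that the objective is bounded below, with a bounded, Lipschitz continuous Hessian. If $\|B_k^{-1}\|=O(k^p)$ with $p<1/3$, where $k$ counts accepted steps, then a subsequence of the reduced gradients tends to zero. An example with zero horizontal vectors shows that this can fail for every $p>1/3$. If $p\le1/7$, the iterates converge to a stationary point. If the inverses are bounded, as the original proof assumes, the convergence is Q-superlinear. No convexity, nonsingularity, error bound, or Łojasiewicz inequality is assumed. Hölder continuous Hessians are also treated.

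## 1. Introduction

We study the problem

$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad A^Tx=b_0, \tag{1}$$

where $A\in R^{n\times m}$ has rank $m<n$ and $f$ is smooth and possibly nonconvex.

Davidon's conic model [1] was extended to a fractional model with three horizontal vectors in [2]. In [3], Zhu et al. solved (1) by combining this model with a null space reduction, a dogleg step, and Powell's damped BFGS update [4]. Their main result [3, Theorem 8] states that the reduced gradients $g_k$ satisfy $\liminf\|g_k\|=0$ if $f$ is continuously differentiable and bounded below and the sequences $g_k$ and $B_k$ are bounded. The proof also assumes that $B_k^{-1}$ and the horizontal vectors are bounded (see [3, (83)]).

General trust region theory relaxes the upper bound on $B_k$ to a growth condition. Powell [5] allowed linear growth, and Toint [6] required only $\sum_k(1+\max_{j\le k}\|B_j\|)^{-1}=\infty$. In [7], Diouane et al. obtained the sharp complexity $O(\epsilon^{-2/(1-p)})$ for $\|B_k\|=O(k^p)$, $0\le p<1$. In [8], Rieussec and Bastin treated general radius rules. Their superlinear rates assume a positive definite limiting Hessian and a condition of Dennis–Moré type [9].

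For BFGS with line searches, the classical global and superlinear results require convexity [10, 11], and the method can fail without it [12]. Powell's R-superlinear result for the damped update [13] assumes convergence to a point satisfying second order sufficient conditions. At singular solutions, convergence of the iterates and fast rates have been derived from Łojasiewicz-type inequalities. This was done for descent methods in [14], for trust regions with exact Hessians in [15], and for regularized quasi-Newton methods in [16].

In this paper we show that, for the method of [3], control of $B_k^{-1}$ can replace both the growth condition on $B_k$ and the conditions at the solution. Suppose that the horizontal vectors are bounded and that $f$ is bounded below, with a bounded Hessian that is Hölder continuous of exponent $\nu\in(0,1]$. Let $k$ count accepted steps. We prove the following.

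1. If $\|B_k^{-1}\|=O(k^p)$ with $p<\nu/(2+\nu)$, then $\liminf\|g_k\|=0$. The threshold $\nu/(2+\nu)$ cannot be raised under these assumptions.
2. If $p\le\nu/(6+\nu)$, the whole sequence converges to a stationary point.
3. If $B_k^{-1}$ is bounded, then $B_k$ is bounded, the convergence is Q-superlinear, and $\|g_k\|\le(C/k)^{k/2}$.

Thus one of the two matrix bounds used in the proof in [3] implies the other, and it turns subsequential convergence into superlinear convergence. To our knowledge, these results are new even for the quadratic model. They require more smoothness than [3] does, and we show that a bounded Hessian alone is not enough.

Our main tool is the function $\operatorname{tr}(B^{-1}G)+\log\det B$. Trace and determinant potentials are due to Byrd and Nocedal [11], and this one was used for positive definite $G$ by Rodomanov and Nesterov [17]. We observe that Powell's damped update does not increase it for *any* symmetric $G$, and we bound the decrease from below.

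Section 2 describes the reduced subproblem, and Section 3 gives estimates for the dogleg step. Section 4 states the algorithm and proves the convergence theorem. Section 5 contains the example.

## 2. The Reduced Fractional Subproblem

Let $\bar x$ be feasible and let the columns of $Q_2$ be an orthonormal basis of the null space of $A^T$. Then (1) is the unconstrained minimization of $v\mapsto f(\bar x+Q_2v)$. This substitution preserves distances, and stationary points of the reduced function correspond to KKT points of (1). From now on $f$, $x$, $g$, and $B$ denote the reduced function, variable, gradient, and matrix.

Given $g\ne0$, $B\succ0$, and horizontal vectors $a,b,c$, put

$$q(u)=g^Tu+\tfrac12u^TBu,\qquad r(u)=\frac{1+c^Tu}{(1-a^Tu)(1-b^Tu)}.$$

The subproblem of [3] is

$$\min\ \psi(u)=q(r(u)u)\quad\text{s.t.}\quad\|u\|\le\Delta, \tag{2}$$

where the vectors are scaled so that

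$$\kappa\Delta\le\epsilon_1<\tfrac13,\qquad \kappa=\max\{\|a\|,\|b\|,\|c\|\}. \tag{3}$$

**Lemma 1.** *If $\vartheta=\kappa\|u\|\le1/3$, then*

$$\tfrac38\le(1+5\vartheta)^{-1}\le r(u)\le1+6\vartheta\le3. \tag{4}$$

*In the trust region, $\log r$ has Lipschitz constant $3/(2\Delta)$, and $\|r(u)u\|$ is strictly increasing along each ray from the origin.*

*Proof.* Inequality (4) follows from $(1-\vartheta)/(1+\vartheta)^2\le r(u)\le(1+\vartheta)/(1-\vartheta)^2$. In the trust region, $\|\nabla\log r\|\le3\kappa/(1-\kappa\Delta)\le3/(2\Delta)$. Finally, the derivative of $\log(t\,r(tu))$ at $t=1$ is

$$1+\frac{c^Tu}{1+c^Tu}+\frac{a^Tu}{1-a^Tu}+\frac{b^Tu}{1-b^Tu}>1-\tfrac12-\tfrac14-\tfrac14=0.\qquad\square$$

## 3. The Dogleg Step for the Fractional Subproblem

Write $H=B^{-1}$, $\|u\|_B^2=u^TBu$, and

$$d=-Hg,\qquad w=-\frac{\|g\|^2}{g^TBg}\,g,\qquad \lambda=\|g\|_H,\qquad X(u)=-g^Tu.$$

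Thus $d$ and $w$ are the Newton and Cauchy points of $q$. Direct calculation gives

$$X(w)=\|w\|_B^2=\|g\|\|w\|\le\lambda^2=X(d)=\|d\|_B^2,\qquad w^TB(d-w)=0,\qquad w^Td>0.$$

Consequently, for all real $\mu_1,\mu_2$,

$$-2q\big(\mu_1w+\mu_2(d-w)\big)=\mu_1(2-\mu_1)X(w)+\mu_2(2-\mu_2)\|d-w\|_B^2. \tag{5}$$

The following procedure restates Subalgorithm 3.1 and Algorithm 5 of [3].

**Algorithm 2.**

*Step 1.* If $(a^Td)(b^Td)-c^Td\ge0$, set $b=c=0$; if in addition $|a^Td|>\epsilon_1$, set $a=0$. Let $\tau_N$ be the unique positive root of

$$\Pi(\tau)=(1-\tau a^Td)(1-\tau b^Td)-\tau(1+\tau c^Td),$$

and put $u_N=\tau_Nd$. If $\|u_N\|\le\Delta$, return $u_N$.

*Step 2.* Either keep $b,c$ or set $b=c=0$. (In [3] a sign test decides this; any rule is allowed here.) Let $u_C$ minimize $\psi$ along $-g$ in the trust region. If $\|u_C\|=\Delta$, return $u_C$.

*Step 3.* Put $u(t)=(1-t)u_C+tu_N$ and find $t_2<0<t_1<1$ with $\|u(t_i)\|=\Delta$. Return a point with least $\psi$ among $u(0),u(t_1),u(t_2)$.

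Below, $r$, $\psi$, and $\operatorname{pred}(u)=-\psi(u)$ refer to the vectors in force when the step is returned. We write $r_1$ for the factor at the end of Step 1. Lemma 1 applies to both factors.

**Lemma 3.** *The returned step $u$ has one of three types:*

- *(N) $u=u_N$ and $r(u)u=d$;*
- *(C) $u=u_C$ and $r(u)u=\tau w$ with $0<\tau\le1$, where $\tau=1$ if $\|u\|<\Delta$;*
- *(L) $u=u(t_1)$, $\|u\|=\Delta$, and $\psi(u)\le q(w)$.*

*In each case*

$$u=\alpha w+\beta d,\qquad\alpha,\beta\ge0,\qquad\alpha+\beta\le1+13\kappa\|u\|\le6, \tag{6}$$

*and $\|u\|\ge\max\{\alpha\|w\|,\beta\|d\|\}$. If $u$ is not of type N, then*

$$\Delta<(1+5\kappa\Delta)\|d\|\le\tfrac83\|d\|. \tag{7}$$

*Proof.* If $\kappa\tau\|d\|\le1/3$, then $\Pi(\tau)$ has the sign of $1-\tau r_1(\tau d)$. Moreover $\Pi>0$ on $[0,\tau_N)$. This gives the identity in N. It also gives (7), on taking $\tau=\Delta/\|d\|$ and using (4). The description of $u_C$ follows from the monotonicity in Lemma 1.

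In Step 3 we have $\psi(u_C)=q(w)$. For $u=u(t_2)$, the vector $r(u)u$ has the form in (5) with $\mu_2<0$. Hence $\psi(u)>q(w)$ if $d\ne w$. If $d=w$, then $u(t_2)$ is a positive multiple of $g$, so $\psi(u(t_2))>0$. Thus $u(t_2)$ is never returned.

It follows that $u=\alpha w+\beta d$ with $\alpha,\beta\ge0$, and $w^Td>0$ gives the lower bound on $\|u\|$. Put $\vartheta=\kappa\|u\|$. For types N and C, (4) gives $\alpha+\beta\le1+5\vartheta$. For type L,

$$\alpha=\frac{1-t_1}{r(u_C)}\le(1-t_1)(1+5\vartheta),\qquad\beta=t_1\tau_N,\qquad t_1\|u_N\|\le\|u\|.$$

If $\kappa\|u_N\|\le1/3$, then $\tau_N\le1+5\kappa\|u_N\|$, so $\beta\le t_1+5\vartheta$. Otherwise $\tau=1/(3\kappa\|d\|)$ is less than $\tau_N$. Then $\tau<1/r_1(\tau d)\le8/3$, so $\beta\le\|u\|/\|d\|\le8\vartheta$. This proves (6). $\square$

We now bound the predicted reduction without reference to $\|B\|$.

**Theorem 4.** *The returned step satisfies*

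$$\|u\|_B^2\le(1+13\kappa\|u\|)X(u)\le6X(u),\qquad\|u\|_B\le6\lambda,\qquad X(u)\ge\frac{\lambda\|u\|}{\|H\|^{1/2}}, \tag{8}$$

$$X(u)\le C\operatorname{pred}(u),\qquad|\psi(u)-q(u)|\le C\kappa\|u\|X(u), \tag{9}$$

*where $C$ depends only on $\epsilon_1$. If $\|u\|<\Delta$, then $X(u)\le3\|u\|_B^2$. Unless $u$ is a boundary step of type C, $X(u)\ge X(w)/6$.*

*Proof.* By convexity,

$$\|u\|_B^2\le(\alpha+\beta)\big(\alpha\|w\|_B^2+\beta\|d\|_B^2\big)=(\alpha+\beta)X(u).$$

Also $\|u\|_B\le(\alpha+\beta)\lambda$. Both $w$ and $d$ satisfy the last inequality in (8), and hence so does $\alpha w+\beta d$. This proves (8). The second inequality in (9) follows from (4) and (8).

If $r(u)u\in\{w,d\}$, then $X(u)=r(u)\|u\|_B^2$ and $X(u)\ge X(w)/3$. For type L, $3X(u)\ge\operatorname{pred}(u)\ge X(w)/2$. This proves the last two assertions.

It remains to prove $X(u)\le C\operatorname{pred}(u)$. For types N and C, $\operatorname{pred}(u)\ge r(u)X(u)/2$. For type L, fix $\delta>0$ such that

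$$\bar\mu=e^{3\delta}\frac{1+\epsilon_1}{1-\epsilon_1}<2.$$

If $\|u_C\|\ge\delta\Delta$, then $X(u)\le\|g\|\Delta\le8X(w)/(3\delta)$, which suffices.

Otherwise put $\bar u=\Delta d/\|d\|$. Since $\|\alpha w\|\le\delta\Delta$, we have $\|u-\bar u\|\le2\delta\Delta$. Also $\beta\le\Delta/\|d\|<1/r_1(\bar u)$ and $r(\bar u)/r_1(\bar u)\le(1+\epsilon_1)/(1-\epsilon_1)$. Lemma 1 therefore gives $r(u)\beta\le\bar\mu$. Apply (5) with $\mu_1=r(u)(\alpha+\beta)\le18$ and $\mu_2=r(u)\beta$ to get

$$\beta\|d-w\|_B^2\le C\big(\operatorname{pred}(u)+X(w)\big).$$

Since $X(u)=(\alpha+\beta)X(w)+\beta\|d-w\|_B^2$ and $X(w)\le2\operatorname{pred}(u)$, the result follows. $\square$

## 4. The Quasi-Newton Algorithm and Its Convergence

We state Algorithm 7 of [3] with zero stopping tolerance, and let $k$ count accepted steps. Its two opening line searches only supply initial data, so we allow arbitrary initial data. We also allow any choice of horizontal vectors, including the interpolation formulas of [3].

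**Algorithm 5.**

*Step 0.* Choose $x_0$, $B_0\succ0$, $0<\Delta\le\Delta_{\max}$, $0<\epsilon_1<1/3$, $0<\iota_1<\iota_2<1$, and $0<\delta_1<1<\delta_2$. Set $k=0$.

*Step 1.* Stop if $g_k=\nabla f(x_k)=0$.

*Step 2.* Choose horizontal vectors satisfying (3). Compute $u$ by Algorithm 2 and put $\rho=(f(x_k)-f(x_k+u))/\operatorname{pred}(u)$.

*Step 3.* If $\rho\le\iota_1$, replace $\Delta$ by $\delta_1\Delta$. If $\rho\ge\iota_2$ and $\|u\|=\Delta$, replace $\Delta$ by $\min\{\delta_2\Delta,\Delta_{\max}\}$. If $\rho<\iota_1$, reject $u$ and go to Step 2.

*Step 4.* Put $s_k=u$, $x_{k+1}=x_k+s_k$, $y_k=g_{k+1}-g_k$, and $\gamma_k=y_k^Ts_k/s_k^TB_ks_k$. Let $\theta_k=1$ if $\gamma_k\ge0.2$, and $\theta_k=0.8/(1-\gamma_k)$ otherwise. Set

$$z_k=\theta_ky_k+(1-\theta_k)B_ks_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{z_k^Ts_k}. \tag{10}$$

Increase $k$ by one and go to Step 1.

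The update is called *damped* if $\theta_k<1$. Since $z_k^Ts_k=\max\{\gamma_k,0.2\}\,s_k^TB_ks_k$, every $B_k$ is positive definite. We consider runs that do not stop.

**Assumption 6.** The function $f$ is twice continuously differentiable. On a convex set $\Omega$ containing all iterates and trial points, $f$ is bounded below, $\|\nabla^2f\|\le L$ for some $L>0$, and $\nabla^2f$ is uniformly continuous. The horizontal vectors are bounded.

We say that $(\mathrm H_\nu)$ holds if $\nabla^2f$ is Hölder continuous on $\Omega$ with exponent $\nu\in(0,1]$. If the iterates are bounded, every $C^2$ function meets the conditions on $f$ in Assumption 6, and every $C^3$ function satisfies $(\mathrm H_1)$.

Assumption 6 is in force throughout this section. From now on $C$ and $c$ denote positive constants that may depend on the run but not on the indices $k,K$. Let $\Delta_k^0$ be the first radius tried at $x_k$, and let $\Delta_k$ be the radius of the accepted trial. Define

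$$\varpi(t)=t+\sup\{\|\nabla^2f(x)-\nabla^2f(x')\|:\ x,x'\in\Omega,\ \|x-x'\|\le t\}.$$

This function is nondecreasing and subadditive, and $\varpi(t)\to0$ as $t\to0$. Put

$$G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt,\qquad h_k=\max\{1,\|H_0\|,\dots,\|H_k\|\},$$

$$\eta_k=\frac{\|(G_k-B_k)s_k\|_{H_k}}{\|s_k\|_{B_k}},\qquad\omega_k=\eta_k+h_k\varpi(\|s_k\|),\qquad W_K=\sum_{k<K}\omega_k.$$

Then $y_k=G_ks_k$ and $\|s_k\|\le\omega_k$. The quantity $\eta_k$ is a scaled Dennis–Moré residual. Since $f$ is bounded below, (8), (9), and the acceptance test give

$$\sum_k\|s_k\|_{B_k}^2\le6\sum_kX(s_k)<\infty. \tag{11}$$

**Lemma 7.** *Let $\Phi(B,G)=\operatorname{tr}(B^{-1}G)+\log\det B$. Whatever the signs of the eigenvalues of $G_k$,*

$$\Phi(B_k,G_k)-\Phi(B_{k+1},G_k)\ge\frac{\eta_k^2}{2(1+\eta_k)}, \tag{12}$$

$$(1+5\eta_k)^{-2}B_k\preceq B_{k+1}\preceq(1+5\eta_k)^2B_k. \tag{13}$$

*If the update is damped, then $\eta_k>0.8$.*

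*Proof.* We drop the index $k$. The assertions are invariant under linear changes of variables and under scaling of $s$, so we may take $B=I$ and $\|s\|=1$. Write $y=\gamma s+y_\perp$ with $y_\perp^Ts=0$, and put $\hat\gamma=\max\{\gamma,0.2\}=\theta\gamma+1-\theta$. Then

$$\eta^2=(1-\gamma)^2+\|y_\perp\|^2,\qquad z=\hat\gamma s+\theta y_\perp,\qquad\det B_+=\hat\gamma,$$

$$B_+^{-1}=I-\frac{sz^T+zs^T}{\hat\gamma}+\Big(\frac{\|z\|^2}{\hat\gamma^2}+\frac1{\hat\gamma}\Big)ss^T.$$

Using $Gs=y$, we find that the left side of (12) equals

$$D=\gamma-\frac\gamma{\hat\gamma}-\log\hat\gamma+\frac\theta{\hat\gamma}\Big(2-\frac{\theta\gamma}{\hat\gamma}\Big)\|y_\perp\|^2.$$

If $\gamma\ge0.2$, then

$$D=\gamma-1-\log\gamma+\frac{\|y_\perp\|^2}\gamma\ge\frac{\eta^2}{2\max\{1,\gamma\}}\ge\frac{\eta^2}{2(1+\eta)}.$$

If $\gamma<0.2$, then $\eta\ge1-\gamma>0.8$. Moreover $\theta\gamma\le\hat\gamma$ and $\log5-4\gamma\ge1-\gamma$. Hence

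$$D\ge1-\gamma+\frac{4\|y_\perp\|^2}{1-\gamma}\ge\frac{\eta^2}{1-\gamma}\ge\eta.$$

This proves (12).

Next, $B_+=(I+vs^T)(I+vs^T)^T$ with $v=z/\sqrt{\hat\gamma}-s$, and

$$\|v\|^2=(\sqrt{\hat\gamma}-1)^2+\theta^2\|y_\perp\|^2/\hat\gamma\le5\eta^2.$$

Both $I+vs^T$ and its inverse $I-vs^T/\sqrt{\hat\gamma}$ therefore have norm at most $1+5\eta$. This proves (13). $\square$

**Lemma 8.** *Put $S_K=h_K\big(1+\sum_{k\le K}\varpi(\|s_k\|)\big)$. Then*

$$\sum_{k<K}\frac{\eta_k^2}{1+\eta_k}\le CS_K,\qquad\log\det B_K\le CS_K,\qquad W_K\le C\big(S_K+\sqrt{KS_K}\big). \tag{14}$$

*If $h_k$ is bounded, then $S_K=o(K)$. If $(\mathrm H_\nu)$ holds, then $S_K=o\big(h_K^{1+\nu/2}K^{1-\nu/2}\big)$.*

*Proof.* Comparing $G_k$ and $G_{k+1}$ with $\nabla^2f(x_{k+1})$ gives, for $k<K$,

$$\Phi(B_{k+1},G_{k+1})-\Phi(B_{k+1},G_k)\le(n-m)h_K\big(\varpi(\|s_k\|)+\varpi(\|s_{k+1}\|)\big).$$

Combine this with (12), sum over $k$, and use $|\operatorname{tr}(H_KG_K)|\le(n-m)Lh_K$. We obtain

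$$\sum_{k<K}\frac{\eta_k^2}{2(1+\eta_k)}+\log\det B_K\le CS_K.$$

Since $\log\det B_K\ge-(n-m)\log h_K$, the first two bounds follow. The Cauchy–Schwarz inequality gives $(\sum_{k<K}\eta_k)^2\le CS_K(K+\sum_{k<K}\eta_k)$, which yields the third.

We have $\|s_k\|\le h_k^{1/2}\|s_k\|_{B_k}$. If $h_k$ is bounded, then $s_k\to0$ by (11), so $S_K=o(K)$. Hölder's inequality, applied to the tails of the series (11), gives $\sum_{k\le K}\|s_k\|_{B_k}^\nu=o(K^{1-\nu/2})$. Under $(\mathrm H_\nu)$ we have $\varpi(t)\le Ct^\nu$ for $t\le\Delta_{\max}$, and the last assertion follows. $\square$

The next lemma relates the errors $\omega_k$ to the gradient and to the ratio test.

**Lemma 9.** *Put $\pi_k=X(s_k)/\lambda_k^2$. Then*

$$\log\lambda_{k+1}\le\log\lambda_k-\tfrac14\pi_k+C\omega_k, \tag{15}$$

$$\lambda_K+\|g_K\|\le C\exp\Big(-\tfrac14\sum_{k<K}\pi_k+CW_K\Big). \tag{16}$$

*Let $u$ be any trial step at $x_k$. If $G$ is symmetric, $\delta\ge0$, and $\nabla^2f\preceq G+\delta I$ on $[x_k,x_k+u]$, then*

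$$1-\rho\le C\Big(\frac{\max\{0,u^T(G-B_k)u\}}{X(u)}+h_k\delta+\|u\|\Big). \tag{17}$$

*Proof.* By (13) and (8),

$$\lambda_{k+1}\le(1+5\eta_k)\big(\|g_k+B_ks_k\|_{H_k}+6\eta_k\lambda_k\big).$$

Let $\bar\kappa>0$ bound the horizontal vectors. If $\|s_k\|\le1/(26\bar\kappa)$, then (8) gives

$$\|g_k+B_ks_k\|_{H_k}^2=\lambda_k^2-2X(s_k)+\|s_k\|_{B_k}^2\le\lambda_k^2(1-\pi_k/2),$$

and (15) follows. Otherwise $\omega_k>1/(26\bar\kappa)$. Since $\|g_k+B_ks_k\|_{H_k}\le7\lambda_k$ and $\pi_k\le6$, (15) then holds with a larger $C$.

Inequality (16) follows from (15), because $\|g_K\|\le\|B_K\|^{1/2}\lambda_K$ and $\|B_K\|\le\|B_0\|e^{10W_K}$ by (13).

Finally, Taylor's theorem gives

$$(1-\rho)\operatorname{pred}(u)\le\tfrac12u^T(G-B_k)u+\tfrac12\delta\|u\|^2+q(u)-\psi(u).$$

Now use (9) and $\|u\|^2\le6h_kX(u)$. $\square$

Take $G=LI$ and $\delta=0$ in (17) and use the last inequality in (8). This yields a constant $c_1>0$ such that

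$$\|u\|\le c_1\min\{1,\lambda_kh_k^{-1/2}\}\quad\Longrightarrow\quad\rho>\iota_2. \tag{18}$$

In particular, only finitely many trials are rejected at each iterate. We take $c_1\le\min\{\Delta_{\max},1/(6L)\}$.

If $\eta_k\le1/2$, then $\|s_k\|_{B_k}^2\le2s_k^TG_ks_k\le2L\|s_k\|^2$. Theorem 4 therefore gives

$$\eta_k\le\tfrac12,\ \ \|s_k\|<\Delta_k\quad\Longrightarrow\quad X(s_k)\le6L\|s_k\|^2\ \text{ and }\ \|s_k\|\ge\frac{\lambda_k}{6Lh_k^{1/2}}. \tag{19}$$

**Lemma 10.** *For every sufficiently small $\omega_*>0$ there are $C,c>0$ such that, for every $K$, all but at most $C(1+W_K)$ indices $k<K$ satisfy*

$$\omega_k\le\omega_*\qquad\text{and}\qquad\|s_k\|\ge c\lambda_kh_K^{-1/2}. \tag{20}$$

*If $h_k$ is bounded and $\omega_k\to0$, then $\|s_k\|\ge c\lambda_k$ for all large $k$.*

*Proof.* Put $h=h_K$ and $c_0=\delta_1c_1$, and take $\omega_*<\min\{1/2,c_0/\delta_2^2\}$. For $k\le K$ define

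$$\ell_k=\min\{1,\lambda_kh^{-1/2}\},\qquad V_k=\max\{0,\log(c_0\ell_k/\Delta_k^0)\}.$$

By (18), only radii greater than $c_1\ell_k$ can be reduced at $x_k$. Hence

$$\min\{\Delta_k,\Delta_{k+1}^0\}\ge\min\{\Delta_k^0,c_0\ell_k\}=c_0\ell_ke^{-V_k}. \tag{21}$$

Together with (15), this gives $V_{k+1}\le V_k+C\omega_k$.

Suppose that $\omega_k\le\omega_*$ and $V_k>\log\delta_2$. By (18) the first trial has $\rho>\iota_2$, and by (19) it lies on the boundary. Thus $\Delta_{k+1}^0=\delta_2\Delta_k^0$ and

$$V_{k+1}\le V_k-\log\delta_2+C\omega_k. \tag{22}$$

Since $V_K\ge0$ and $V_0$ is bounded independently of $K$, there are at most $C(1+W_K)$ such indices. At most $W_K/\omega_*$ indices have $\omega_k>\omega_*$.

Consider any remaining index. If $s_k$ is interior, (19) gives (20). Otherwise (21) gives $\|s_k\|\ge c_0\ell_k/\delta_2$. Since $\|s_k\|\le\omega_*$, this forces $\ell_k<1$, and (20) follows.

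For the last assertion, use $h=\sup_kh_k$. The two recursions for $V_k$ show that $V_k\le2\log\delta_2$ for all large $k$. The preceding paragraph then applies with $\delta_2^2$ in place of $\delta_2$. $\square$

We now prove the main theorem. It assumes no upper bound on $B_k$ or $g_k$.

**Theorem 11.** *Suppose that Algorithm 5 does not stop and that Assumption 6 holds.*

*(i) If $(\mathrm H_\nu)$ holds and $\|B_k^{-1}\|=O(k^p)$ with $0\le p<\nu/(2+\nu)$, then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*(ii) Let $\|B_k^{-1}\|=O(k^p)$, where either $p=0$, or $(\mathrm H_\nu)$ holds and $0<p\le\nu/(6+\nu)$. Then $x_k$ converges to a stationary point $x_*$, and*

$$\|g_k\|+\|x_k-x_*\|\le C\exp(-ck^{1-p}).$$

*(iii) If $(\mathrm H_\nu)$ holds and $B_k^{-1}$ is bounded, then $B_k$ is bounded, only finitely many trials are rejected, and only finitely many updates are damped. The convergence is Q-superlinear, with*

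$$\sum_k\Big(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\Big)^2<\infty,\qquad\|g_k\|+\|x_k-x_*\|\le\Big(\frac Ck\Big)^{k/2}\quad(k\ge1). \tag{23}$$

*Proof of (i).* By Lemma 8, $W_K=O(K^{1-\delta})$ for some $\delta>0$. Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. Constants may now depend on $\epsilon$.

We claim that the following holds for small enough $\omega_*$:

> If $\omega_k\le\omega_*$ and $s_k$ is not of type N, then $\|s_k\|=\Delta_k^0$ and $\Delta_{k+1}^0=\delta_2\Delta_k^0$.

An interior step of type C would satisfy $\epsilon\|s_k\|\le X(s_k)\le6L\|s_k\|^2$ by (19). This is impossible for small $\omega_*$, so $\|s_k\|=\Delta_k\le\omega_*$. Inequality (17) with $G=G_k$ gives $1-\rho\le C\omega_k$ for this step, so the radius is multiplied by $\delta_2$. It remains to exclude a rejection at $x_k$.

Suppose that there is one, and let $u$ be the last rejected trial. Its radius is $\Delta_k/\delta_1$. Put $E=G_k-B_k$. The Hessian is within $C\varpi(\Delta_k)$ of $G_k$ on $[x_k,x_k+u]$. Hence, for small $\omega_*$, (17) implies

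$$u^TEu\ge cX(u). \tag{24}$$

In particular $X(u)\le C\|u\|^2$. A step of type C has $X(u)\ge\epsilon\|u\|$, so $u$ is of type N or L. Theorem 4 then gives

$$\epsilon\|w\|\le X(w)\le6X(u)\le C\Delta_k^2. \tag{25}$$

Also $\Delta_k/8\le\|u\|\le\Delta_k/\delta_1$. For type N, the lower bound follows from $\|u\|\ge\|d\|/3$ and from (7) applied to $s_k$.

Write $s_k=\alpha w+\beta d$ and $u=\alpha'w+\beta'd$ as in (6). By (25), $\beta\|d\|=\Delta_k+O(\Delta_k^2)$ and $\beta'\|d\|=\|u\|+O(\Delta_k^2)$. Thus $c\le\beta'/\beta\le C$, and $u=\mu s_k+\mu'w$ with bounded $\mu,\mu'$. Moreover

$$X(s_k)=\alpha X(w)+\beta\lambda_k^2\le CX(u),$$

so $\|s_k\|_{B_k}^2$ and $\|w\|_{B_k}^2$ are at most $CX(u)$. Using (25) once more, we obtain

$$u^TEu=(\mu^2s_k+2\mu\mu'w)^TEs_k+\mu'^2w^TEw\le C\eta_kX(u)+C\|w\|^2\le C(\eta_k+\Delta_k^2)X(u).$$

This contradicts (24) for small $\omega_*$, and the claim is proved.

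Decrease $\omega_*$ so that Lemma 10 applies and so that, by (15), $\omega_k\le\omega_*$ implies $\lambda_{k+1}\le\delta_2^{1/2}\lambda_k$. Suppose that the indices $k,\dots,k+M<K$ all satisfy (20) and that none of their steps is of type N. The claim and (8) give

$$c\,\delta_2^{M/2}h_K^{-1/2}\le\frac{\|s_{k+M}\|}{\lambda_{k+M}}\le6h_K^{1/2}.$$

Hence $M\le C\log K$ for $K\ge2$.

Divide $\{0,\dots,K-1\}$ into blocks whose length is a sufficiently large multiple of $\log K$. By Lemma 10, all but $C(1+W_K)$ blocks contain a step of type N. Each such step has $\pi_k=1/r(s_k)\ge1/3$. Therefore $\sum_{k<K}\pi_k\ge cK/\log K$ for large $K$. Now (16) gives $g_K\to0$, a contradiction.

*Proof of (ii).* In either case Lemma 8 gives $S_K=o(K/h_K^2)$, and so $W_K=o(K/h_K)$. By (8), each index satisfying (20) has $\pi_k\ge c/h_K$. Lemma 10 and (16) yield

$$\lambda_K+\|g_K\|\le C\exp(-cK/h_K).$$

Since $h_k=O(k^p)$ and $\|s_k\|\le6h_k^{1/2}\lambda_k$, the steps are summable. Summing their tails gives the stated bound, after decreasing $c$.

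*Proof of (iii).* By (ii), the steps decrease R-linearly, so $S_K$ is bounded. By (14), $\sum\eta_k^2<\infty$ and $\det B_k$ is bounded. Since $B_k^{-1}$ is bounded, so is $B_k$. By Lemma 7, damping eventually stops and $\|H_{k+1}-H_k\|\le C\eta_k$.

The quantities $\lambda_k,\|g_k\|,\|d_k\|,\|w_k\|$ are now comparable, and $\omega_k\to0$. By Lemma 10 and (8), $\pi_k\ge c$ for large $k$. Thus (15) gives $\lambda_{k+1}\le\varrho\lambda_k$ for some $\varrho<1$ and all large $k$.

For an undamped update $H_{k+1}y_k=s_k$, and hence

$$(x_{k+1}+d_{k+1})-(x_k+d_k)=(H_k-H_{k+1})g_k.$$

Since $x_k+d_k\to x_*$, summation gives, for large $k$,

$$\|x_k+d_k-x_*\|\le C\bar\eta_k\|g_k\|,\qquad\bar\eta_k=\sum_{j\ge0}\varrho^j\eta_{k+j}. \tag{26}$$

The sequence $\bar\eta_k$ is square summable, by Minkowski's inequality. In particular, $\|x_k-x_*\|$ is comparable to $\|g_k\|$.

Put $G=\nabla^2f(x_*)$. From $-B_kd_k=g_k=G(x_k-x_*)+o(\|g_k\|)$, from (26), and from $\eta_k\to0$, we obtain

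$$(B_k-G)d_k=o(\|d_k\|),\qquad(B_k-G)s_k=o(\|s_k\|). \tag{27}$$

Suppose that the radius is reduced infinitely often. An increase starts from a radius $\Delta_k=\|s_k\|$, which tends to zero, so all trial radii tend to zero. By (17), accepted steps eventually have $\rho>\iota_2$. Hence rejections occur at infinitely many $x_k$. At such an iterate let $u$ be the last rejected trial. We show that

$$(B_k-G)u=o(\|u\|). \tag{28}$$

If $u$ is of type N, this is (27). Otherwise (7) gives $\|d_k\|\ge(1-o(1))\Delta_k/\delta_1$. The Newton point $u_N$ of the accepted trial either has norm greater than $\Delta_k/\delta_1$ or equals $d_k/r_1(u_N)=(1+o(1))d_k$. In both cases

$$\|u_N\|\ge(1-o(1))\Delta_k/\delta_1.$$

So $s_k$ is either of type C, or of type L with $t_1\le\Delta_k/\|u_N\|\le\delta_1+o(1)$. In the first case $s_k$ is parallel to $w_k$. In the second its coefficient $\alpha=(1-t_1)/r(u_C)$ is bounded away from zero. Either way, (27) gives $(B_k-G)w_k=o(\|w_k\|)$, and Lemma 3 then yields (28).

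By (28), (17), and $\|u\|^2\le CX(u)$, the rejected trials satisfy $\rho\ge1-o(1)$. This is a contradiction.

The radius is therefore bounded away from zero. Since $d_k\to0$, (7) shows that all late steps are of type N, and (4) gives $s_k=d_k+O(\|d_k\|^2)$. By (26),

$$\|x_{k+1}-x_*\|\le C(\bar\eta_k+\|g_k\|)\|x_k-x_*\|.$$

This proves the first part of (23). The second follows by applying the arithmetic–geometric mean inequality to the squared ratios. $\square$

**Remark 12.** The classical argument of [5, 6] also applies under Assumption 6. Let $M_k=1+\max_{j\le k}\|B_j\|$ and suppose that $\|g_k\|\ge\epsilon$ for all $k$. Theorem 4 and (17) give $1-\rho\le C(\|u\|+M_k\|u\|^2)$. Hence $\Delta_k\ge c/M_k$ and $X(s_k)\ge c/M_k$, so $\sum1/M_k<\infty$ by (11). Under $(\mathrm H_\nu)$, global convergence can therefore fail only if Toint's condition on $B_k$ and the condition of Theorem 11(i) on $B_k^{-1}$ are both violated.

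## 5. Sharpness of the Growth Exponent

The following example prescribes a run and then fits a function to it by Hermite interpolation, a technique used for worst-case examples in [18]. We write $\asymp$ for equality up to positive constant factors.

**Theorem 13.** *Let $\nu\in(0,1]$ and $p>\nu/(2+\nu)$. For any values of the parameters of Algorithm 5, there are a function $f$ on $R^2$ and data $x_0,B_0$ such that the run with zero horizontal vectors satisfies Assumption 6 and $(\mathrm H_\nu)$ with $\Omega=R^2$, and*

$$\|B_k^{-1}\|=O(k^p),\qquad\|g_k\|\ge1\quad\text{for all }k.$$

*There is also a bounded $C^2$ function with bounded Hessian, and a run with zero horizontal vectors, for which $B_k^{-1}$ is bounded and $\|g_k\|\ge1$ for all $k$.*

*Proof.* For the second assertion put $\nu=p=0$ below. Choose $\alpha\in(1/(2+\nu),1)$ with $\nu\alpha\le p$. We construct points $x_k=(\xi_k,\zeta_k)$, gradients $g_k=(v_k,1)^T$, and steps $s_k=-H_kg_k$.

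*The recursion.* Let $e=(1,0)^T$. Dropping the index, put

$$P=g^THg,\qquad\sigma=e^Ts,\qquad T=\det H/\sigma^2.$$

Since $\det[e,g]=1$, we have $e^THg=-\sigma$ and $e^THe=\sigma^2(1+T)/P$. Thus any $v$, $P>0$, $\sigma\ne0$, and $T>0$ determine a matrix $H\succ0$.

We can prescribe the number $\gamma$ in Step 4 by setting $v_+=v+\gamma P/\sigma$. Put $\hat\gamma=\max\{\gamma,0.2\}$, $e_\perp=e+(\sigma/P)g$, and $J=I-zs^T/(\hat\gamma P)$. Then

$$H_+=J^THJ+\frac{ss^T}{\hat\gamma P},\qquad Jg_+=\frac{\gamma P}{\hat\gamma\sigma}e_\perp,\qquad Je=\frac{1-\theta}{\hat\gamma}e_\perp,\qquad e_\perp^THe_\perp=\frac{\sigma^2T}P.$$

It follows that

$$\frac{P_+}P=\frac{(1-\gamma)^2}{\hat\gamma}+\frac{\gamma^2T}{\hat\gamma^2},\qquad\frac{\sigma_+}\sigma=\frac{1-\gamma}{\hat\gamma}-\frac{\gamma(1-\theta)T}{\hat\gamma^2},\qquad\frac{\det H_+}{\det H}=\frac1{\hat\gamma}. \tag{29}$$

For $\gamma=-11/7$ these formulas give

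$$\frac{\sigma_+}\sigma=\frac{90}7\Big(1+\frac{341}{162}T\Big),\qquad\frac{P_+T_+}{PT}=\frac{1+\frac{605}{324}T}{\big(1+\frac{341}{162}T\big)^2}. \tag{30}$$

For $\gamma>1$ they give

$$\frac{\sigma_+}\sigma=\frac{1-\gamma}\gamma,\qquad T_+=\frac{\gamma T}{(1-\gamma)^2},\qquad\frac{P_+T_+}{PT}=1+T_+. \tag{31}$$

*The cycles.* Put $\tau=\frac{540}{719}(1+(2+\nu)\alpha)$. We use cycles of three steps, numbered $i=i_0,i_0+1,\dots$, where $i_0$ is large. Start with $\sigma=i_0^{-\alpha}$, $T=\tau/i_0$, and $P=i_0^{-(2+\nu)\alpha}$. In cycle $i$, let $\gamma$ take the values $-11/7,\gamma',\gamma''$ in this order, where

$$\gamma'\gamma''=5(1+1/i)^{1+2\alpha},\qquad(\gamma'-1)(\gamma''-1)=\frac7{18}\cdot\frac{(1+1/i)^{1+\alpha}}{1+\frac{341}{162}\tau/i}.$$

These equations fix the sum and the product of $\gamma'$ and $\gamma''$. Their limiting roots $9/2$ and $10/9$ are distinct, so we can take

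$$\gamma'=\tfrac92+O(1/i),\qquad\gamma''=\tfrac{10}9+O(1/i).$$

By (29)–(31) and induction, cycle $i$ begins with $\sigma=i^{-\alpha}$ and $T=\tau/i$. Up to factors $1+O(1/i)$, its three values of $\sigma$ and of $T$ are

$$i^{-\alpha}\big(1,\tfrac{90}7,-10\big)\qquad\text{and}\qquad\frac\tau i\big(1,\tfrac{49}{1620},\tfrac1{90}\big). \tag{32}$$

Over the cycle, $PT$ is multiplied by

$$1+\Big(\frac{605}{324}-\frac{341}{81}+\frac1{90}+1\Big)\frac\tau i+O(i^{-2})=1-\frac{1+(2+\nu)\alpha}i+O(i^{-2}).$$

Hence $P\asymp i^{-(2+\nu)\alpha}$ throughout cycle $i$, with constants independent of $i_0$.

Put $\mu=v+P/\sigma$. By (29),

$$|\mu_+-\mu|=O(TP/|\sigma|)=O(i^{-1-(1+\nu)\alpha}).$$

These increments do not depend on $v_0$, so we can choose $v_0$ such that $\mu_k\to0$. Then $\mu_k$ and $v_k$ are $O(i^{-(1+\nu)\alpha})$. Since $g^Ts=-P$, we have

$$\zeta_{k+1}-\zeta_k=-\mu_k\sigma_k=O(i^{-(2+\nu)\alpha}),$$

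so $\zeta_k$ converges. For large $i_0$, every step is shorter than the initial radius. The bases $(e,g_k)$ are uniformly well conditioned, and therefore

$$\|H_k\|\le C(e^TH_ke+P_k)=O(i^{\nu\alpha})=O(k^p).$$

*The function.* Let $\Xi_i$ be the value of $\xi$ at the start of cycle $i$. By (32),

$$\Xi_{i+1}-\Xi_i=\big(\tfrac{27}7+O(1/i)\big)i^{-\alpha},$$

so $\Xi_i\to\infty$. The other two nodes of the cycle are $\Xi_i+i^{-\alpha}$ and

$$\Xi_i+\big(\tfrac{97}7+O(1/i)\big)i^{-\alpha}=\Xi_{i+3}+\big(\tfrac{16}7+O(1/i)\big)i^{-\alpha}.$$

Thus the nodes $\xi_k$ are distinct. Nodes that are adjacent on the line lie at a distance $\ell\asymp i^{-\alpha}$, and their indices differ by a bounded amount.

Prescribe $\phi(\xi_0)=0$ and

$$\phi(\xi_{k+1})-\phi(\xi_k)=-\tfrac12P_k-(\zeta_{k+1}-\zeta_k),\qquad\phi'(\xi_k)=v_k,\qquad\phi''(\xi_k)=0.$$

Join adjacent nodes by quintic Hermite polynomials, and continue $\phi$ to a constant on the left with one more such polynomial.

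On an interval of length $\ell$, the end values differ by $O(\ell^{2+\nu})$ and the end slopes are $O(\ell^{1+\nu})$. Rescaling to $[0,1]$ gives $|\phi''|\le C\ell^\nu$ and $|\phi'''|\le C\ell^{\nu-1}$. Since $\phi''$ vanishes at the nodes, it is bounded and continuous on $R$, and it is Hölder continuous with exponent $\nu$ if $\nu>0$. The function $\phi$ is bounded because $(2+\nu)\alpha>1$.

Let $\chi$ be a smooth function of compact support with $\chi(\zeta)=\zeta$ on an open interval containing all $\zeta_k$. Put $f(\xi,\zeta)=\phi(\xi)+\chi(\zeta)$. Then

$$\nabla f(x_k)=g_k,\qquad f(x_k)-f(x_{k+1})=\tfrac12P_k=\operatorname{pred}(s_k).$$

Every step is thus an interior Newton step with $\rho=1$. Algorithm 5 generates this run, and $\|g_k\|\ge1$ for all $k$. $\square$

Adding a third variable constrained to be zero puts the example in the form (1). Its horizontal vectors are zero, so it proves sharpness for the class covered by Theorem 11, not for the particular interpolation formulas of [3].

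Like the hypotheses in [3], ours concern the matrices generated during the run. They hold from every starting point when $f$ is a strictly convex quadratic, since $\Phi(B_k,\nabla^2f)$ is then nonincreasing and $\Phi(\cdot,\nabla^2f)$ has compact sublevel sets. In general they can fail: under Assumption 6 and $(\mathrm H_\nu)$, Theorem 11 shows that every infinite run that is not Q-superlinearly convergent has unbounded inverses. We have not settled the endpoint $p=\nu/(2+\nu)$ in part (i), and we do not claim that the exponent in part (ii) is the best possible.
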